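# On the Size of Connection Sets: Lower Bounds for Random and Generic Recourse Matrices

Claude

*Autonomous unpublished manuscript*

## Contents

Introduction

1. The Period of a Recourse Matrix
2. Two-Stage Programs with Random Matrices
3. Multi-Stage Programs with Generic Matrices
4. Some Open Problems

Conclusions

Bibliography

## Introduction

Test sets allow much of the work of solving an integer program to be done before its right-hand side is known. For stochastic programs, Hemmecke [8] showed how to do this work before even the number of scenarios is known. The vectors of the Graver test set are assembled from a finite set $\mathcal H_\infty$ of building blocks, and an improving step can be recovered from a still smaller object, the connection set.

Specially constructed matrices are known to have enormous building blocks. This leaves room for two hopes: that ordinary matrices behave better, and that some other test set has a much smaller connection set. We show that both fail for random two-stage matrices and for generic stationary multi-stage matrices, in the ranges of dimensions given below.

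Let $T\in\mathbb Z^{l\times m}$, let $W\in\mathbb Z^{l\times n}$ have rank $l$, and consider

$$\min\Big\{h^\intercal x+\sum_{\nu=1}^N\pi^\nu (q^\nu)^\intercal y^\nu:\ Tx+Wy^\nu=\xi^\nu,\ x\in\mathbb Z^m_+,\ y^\nu\in\mathbb Z^n_+\Big\}.\tag{1}$$

The $\pi^\nu$ are probabilities, and there are no separate first-stage equations.

**Definition 0.0.1** *(Test Set, Connection Set)* Fix $N$ and the objective of (1). A test set is a set of integer vectors such that, for every right-hand side, every non-optimal feasible point can be improved by subtracting one of them. Its connection set consists of the connection vectors $Tu$, where $u$ runs through the first-stage parts of its elements.

Allowing positive integer multiples as steps gives the same notion. The Graver basis contains a test set for every objective. Hence our lower bounds apply in particular to the set $\mathrm{CS}(\mathcal H_\infty)$ of all connection vectors of Graver bases, taken over all $N$.

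**Definition 0.0.2** *(Period)* Let $t\neq0$ be a column of $T$. For a basis $B$ of $W$, let $D_B$ be the order of $t$ in $\mathbb Z^l/W_B\mathbb Z^l$. Let $\kappa$ be its order in $\mathbb Z^l/W\mathbb Z^n$. The period of $(t,W)$ is
$$\lambda=\operatorname{lcm}_B\,(D_B/\kappa).$$
For $q\in\mathbb Q^n$, call $B$ *$q$-optimal* if the reduced costs $\bar q_j=q_j-q_B^\intercal W_B^{-1}w_j$ of all columns $w_j$, $j\notin B$, are positive. Restricting the least common multiple to these bases defines $\lambda_q$.

With one first-stage variable, the period essentially determines the size of the connection set, and no choice of test sets improves much on the Graver basis.

**Theorem 0.0.3** *(Every Matrix)*

1. *There are $N$ and an objective for which every test set of (1) has at least $\lambda^{1-o(1)}$ connection vectors. With $\lambda_q$ in place of $\lambda$, one may take $q^\nu=q$ for all $\nu$. Here $o(1)$ tends to zero as the period grows, uniformly in all other data.*
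2. *If $T$ is the single column $t$, then $|\mathrm{CS}(\mathcal H_\infty)|\le 2(n-l+1)\lambda+1$.*

We also bound the running time of arbitrary algorithms. The *bounded feasibility problem* asks whether the program has a feasible point when every variable is given its own upper bound. We write $|I|$ for the input length. We use the Exponential Time Hypothesis (ETH) through its consequence that 3-colorability of graphs with $s$ vertices cannot be decided in time $2^{o(s)}$ [11].

**Theorem 0.0.4** *(Almost Every Two-Stage Matrix)* *Fix an integer $\Delta\ge1$ and $0<\varepsilon\le1/4$. There is $c>0$ with the following properties. Let $l$ be large, let $n\ge(1+\varepsilon)l$ and $T=t$, and draw the entries of $t$, $W$ and $q$ independently and uniformly from $\{-\Delta,\dots,\Delta\}$.*

1. *With probability at least $1-2^{-cl}$, there are $N$ and an objective for which every test set has at least $2^{2^{cl}}$ connection vectors.*
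2. *If $n\le(2-\varepsilon)l$, this holds with $q^\nu=q$ for all $\nu$.*
3. *Assume ETH, and let $n=n(l)$ be polynomially bounded. No algorithm for bounded feasibility has, for all large $l$, worst-case running time $2^{2^{o(l)}}|I|^{O(1)}$ on more than a $2^{-cl}$ fraction of the pairs $(t,W)$.*

Since $\lambda\le(l\Delta)^{l\binom nl}$, the first bound is optimal up to the value of $c$ when $n=O(l)$.

A *stationary $k$-stage program* is given by $T,W\in\mathbb Z^{l\times n}$ and a scenario tree with $k$ levels. Each node $v$ carries variables $x_v\in\mathbb Z_+^n$ with their own costs. Each child $v'$ of $v$ imposes $Tx_v+Wx_{v'}=\xi_{v'}$. We only need trees in which the root has $N$ children and every other inner node has two.

**Theorem 0.0.5** *(Every Generic Multi-Stage Matrix)* *Let $l\ge4$ and $n>2l$. There is a nonzero polynomial $\Psi$ in the entries of $(T,W)$ such that every fixed integer pair with $\Psi(T,W)\ne0$ has the following properties.*

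1. *For all large $k$, there are $N$ and an objective for which every test set of the stationary $k$-stage program has at least $2^{2^{2^{k/5}}}$ connection vectors.*
2. *Under ETH, bounded feasibility for this one pair $(T,W)$ cannot be decided in time $2^{2^{2^{o(k)}}}|I|^{O(1)}$.*

For instance, this covers all but an $O(1/\Delta)$ fraction of the pairs of $4\times9$ matrices with entries bounded by $\Delta$. In all three theorems the scenarios are chosen adversarially. The results are asymptotic, and our constant $c$ is very small.

Finiteness of $\mathcal H_\infty$ for two stages dates from 2001 [8, 9]. Aschenbrenner and Hemmecke [1] extended it to any fixed number of stages. In 2019, Klein [14] gave a doubly exponential bound on the entries of two-stage Graver elements. He also gave an example in which scenario-dependent blocks force a large least common multiple. For algorithms with doubly exponential parameter dependence see [3], and for a recent approach through periodicity see [16]. Klein and Reuter [15] obtained triply exponential upper bounds for many stages.

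Under ETH, Jansen, Klein and Lassota [12] proved that two exponentials are needed for two stages. In 2024, Hunkenschröder et al. [10] proved that three are needed for many stages. The unconditional bound on Graver norms stated in [10] is doubly exponential in the number of stages.

These lower bounds use matrices built for the purpose, and the unconditional ones concern the norm of Graver elements. Ours hold for almost all matrices, with the same blocks in every scenario, and they count the vectors of every test set. Dey, Molinaro and Xu [5] address a different question, the behavior of dual decomposition on random binary packing instances.

The paper is organized as follows. Chapter 1 proves Theorem 0.0.3 and reduces the other results to finding many primes in the denominators of basic solutions. Chapter 2 finds these primes by a second moment argument. Chapter 3 finds them with a theorem on directions in finite planes.

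# Chapter 1. The Period of a Recourse Matrix

The period is a one-column relative of the lcm circuit imbalance of [6]. We first compare it with the size of connection sets, and then give a criterion for it to be large.

In Sections 1.1 and 1.2 all right-hand sides lie in $W\mathbb Z^n$. If the other first-stage variables vanish, the variable of $t$ is therefore a multiple of $\kappa$. Replacing $t$ by $\kappa t$, we assume $\kappa=1$ in these two sections.

## 1.1 The Upper Bound

The argument is a one-dimensional case of Klein's [14]. As usual, $v'\sqsubseteq v$ means that each coordinate of $v'$ lies between $0$ and the corresponding coordinate of $v$.

**Proof of Theorem 0.0.3(2).** Let $(u,v_1,\dots,v_N)$ be an integer kernel vector with $u>(n-l+1)\lambda$. Intersect $\{v:Wv=-t\}$ with an orthant containing $v_\nu$. This pointed polyhedron has dimension at most $n-l$, and its vertices are basic solutions.

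By Carathéodory's theorem, $v_\nu/u$ is a recession vector plus a convex combination of at most $n-l+1$ vertices. Some vertex $g_\nu$ has weight at least $1/(n-l+1)$. Then $\lambda g_\nu$ is integral and $\lambda g_\nu\sqsubseteq v_\nu$. Thus $(\lambda,\lambda g_1,\dots,\lambda g_N)$ reduces the given vector, which is therefore not in the Graver basis. Negative $u$ is symmetric. □

## 1.2 The Lower Bound

Each scenario will contribute a periodic function to the objective. We combine these functions so that exactly one first-stage value improves on $0$.

Let $\rho_d(x)$ be the average of $\zeta^x$ over the primitive $d$-th roots of unity $\zeta$. This normalized Ramanujan sum depends only on the order $e$ of $x$ in $\mathbb Z/d$. It equals $(-1)^r/\varphi(e)$ if $e$ is a product of $r$ distinct primes, and $0$ otherwise.

**Lemma 1.2.1** *(Two Peaks)* *If $d\ge4$ and $\gcd(a,d)=1$, then $\rho_d(x)+\rho_d(x-a)$ is maximal exactly for $x\equiv0$ and $x\equiv a\pmod d$.*

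**Proof.** At both points the value is $1+\rho_d(a)\ge3/4$, with equality only for $d=5$. For $d=5$ all other values are $-1/2$.

In general, $\rho_d$ equals $1/2$ at elements of order $6$ and is at most $1/4$ at all other nonzero elements. If $x$ and $x-a$ both had order $6$, then $a$ would have order $1$ or $3$. So all other values are at most $3/4$. □

**Proof of Theorem 0.0.3(1).** For the first assertion, use all bases $B$, and choose for each a rational cost vector $q^B$ for which it is optimal. For the second, use the $q$-optimal bases with $q^B=q$, and write $\lambda$ for $\lambda_q$. We may assume that $\lambda$ is large.

*Step 1: the available functions.* With the reduced costs of $q^B$, Gomory's group relaxation [7] is
$$\psi_B(z)=\min\Big\{\sum_{j\notin B}\bar q_jy_j:\ Wy=-zt,\ y\in\mathbb Z^n,\ y_j\ge0\text{ for }j\notin B\Big\},\qquad z\in\mathbb Z.$$
This function is finite, rational, nonnegative and $D_B$-periodic. It vanishes exactly on $D_B\mathbb Z$, so its least period is $D_B$.

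Say that $d$ *occurs* if some $\psi_B$ has a nonzero Fourier coefficient at a primitive $d$-th root of unity. The occurring numbers have least common multiple $\lambda$. As $\psi_B$ is rational, its coefficients at all conjugate roots are nonzero too. Hence $\rho_d$ is a real linear combination of translates of $\psi_B$.

The sum of all $D_B$ translates is constant. So any linear combination of the occurring $\rho_d$ is, up to an additive constant, a *positive* combination of the functions $\psi_B(\cdot-b)$ with $0\le b<D_B$.

*Step 2: isolated steps.* Let $\mathcal D$ be the set of occurring $d\ge4$. Put $\lambda'=\operatorname{lcm}\mathcal D\ge\lambda/6$, let $\omega$ be the number of primes dividing $\lambda'$, and let $X=\lfloor\varphi(\lambda')/2^{\omega+2}\rfloor$.

Call $a\in[1,X]$ *isolated* if it is coprime to $\lambda'$ and no other $x\in[1,X]$ is congruent to $0$ or $a$ modulo each $d\in\mathcal D$. Such an $x$ would give a coprime factorization $\lambda'=\lambda_1\lambda_2$ with $\lambda_1\mid x$ and $\lambda_2\mid x-a$. Each of the $2^\omega$ factorizations accounts for at most $(X/\lambda_1)(2X/\lambda_2)$ pairs $(x,a)$. The number of isolated $a$ is thus at least
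$$\frac{X\varphi(\lambda')}{\lambda'}-2^\omega-\frac{2^{\omega+1}X^2}{\lambda'}\ \ge\ \frac{X\varphi(\lambda')}{2\lambda'}-2^\omega\ =\ \lambda^{1-o(1)},$$
because $2^\omega$ and $\lambda'/\varphi(\lambda')$ are $\lambda^{o(1)}$.

*Step 3: the objective.* Fix $d_0\in\mathcal D$ and a large number $K$. Put $\sigma=1-\rho_{d_0}(1)>0$, $\eta=\sigma/(X+\frac12)$, and
$$g_0=-K\sum_{d\in\mathcal D}\rho_d,\qquad g_1=g_0-\rho_{d_0},\qquad f_a(x)=g_0(x)+g_1(x-a)+\eta x.$$
Let $a$ be isolated. Lemma 1.2.1 gives $f_a(x)-f_a(0)\ge\eta x-\sigma$, with equality at $x=a$. So the difference is negative at $a$ and positive for $x>X$. For every other $x\in[1,X]$, the lemma yields an additional positive multiple of $K$. Hence, for large $K$, the only $x\ge0$ with $f_a(x)<f_a(0)$ is $a$.

*Step 4: the scenarios.* By Step 1, $g_i$ equals $\sum_{B,b}\pi_{i,B,b}\,\psi_B(\cdot-b)$ up to a constant, with positive weights. Introduce a scenario $(i,B,b)$ with weight $\pi_{i,B,b}$, costs $q^B$, and right-hand side
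$$\xi=(b+ia)\,t+Z\,W_B\mathbf 1,$$
where $Z$ is a large integer. Its cost is $(q^B_B)^\intercal W_B^{-1}(\xi-Tx)$ plus a nonnegative reduced cost.

The linear part of the first term does not depend on $\xi$. Choose $h$ so that the total linear coefficient is $\eta$ for the variable of $t$, and is very large for all other first-stage variables. After scaling the weights to probabilities, we have one objective, independent of $a$.

Start at first-stage value $0$ with optimal recourse. An improving point must keep the other first-stage variables at zero. If the variable of $t$ has value $x$, the least reduced cost in scenario $(i,B,b)$ is at least $\psi_B(x-b-ia)$. For large $Z$, equality holds for $0\le x\le X$.

By Step 3, improving points exist, and all of them have $x=a$. So every test set has the connection vector $-at$, for every isolated $a$. □

## 1.3 Linked Primes

**Definition 1.3.1** *(Linked Set)* A set $P$ of at least two odd primes is linked in $(t,W)$ if any distinct $p,p'\in P$ have a *witness*. This is a basis $B$ and a column $w$ of $W$ such that

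- $pp'$ divides $D_B$, and
- the order $R$ of $t$ in $\mathbb Z^l/(W_B\mathbb Z^l+\mathbb Zw)$ has no prime factor in $P$.

Since $\kappa\mid R$, every prime in $P$ divides $\lambda$, and so $\lambda\ge3^{|P|}$. Theorem 0.0.3 gives the following.

**Corollary 1.3.2** *If $P$ is linked and $|P|$ is large, there are $N$ and an objective for which every test set has at least $2^{|P|}$ connection vectors.*

Linked sets also make the problem hard. Chinese remainder encodings in a first-stage variable were used before in [4, 12].

**Lemma 1.3.3** *(Coloring)* *Let $P$ be linked, with given witnesses. Every graph on the vertex set $P$ can be transformed into a bounded feasibility instance with matrices $(t,W)$ that is feasible if and only if the graph is 3-colorable. The time needed is polynomial in $|P|$, the encoding length of $(t,W)$, and $\max_B|\det W_B|$.*

**Proof.** An integer $x$ gives the vertex $p$ the color $(x\bmod p)\bmod3$. Let $R^*$ be the product of the orders $R$ of all witnesses, and impose $x\le R^*\prod_{p\in P}p$.

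Consider an edge $pp'$ with witness $(B,w)$, and compute in $\mathbb Z^l/W_B\mathbb Z^l$. As $Rt$ is a nonzero multiple of $w$, the order $e$ of $w$ is at least $2$. Take every $a\in[0,D_B)$ that satisfies $at\in\langle w\rangle$ and gives $p$ and $p'$ the same color. For each such $a$, add a scenario with
$$\xi=at-w+Z\,W_B\mathbf 1.$$
Bound the variable of $w$ by $e-2$, the basic variables by $2Z$, and all others by $0$. For a sufficiently large $Z$ of polynomial encoding length, this scenario is feasible exactly when
$$(a-x)t\in\langle w\rangle\setminus\{0\}.\tag{2}$$

Given a proper coloring, choose $x\equiv0\pmod{R^*}$ representing it. Then $xt\in\langle w\rangle$. Also $x\not\equiv a\pmod{pp'}$ for all scenarios of the edge, so (2) holds.

Conversely, let $x$ be feasible. The scenario $a=0$ shows that $xt\in\langle w\rangle$. If $p$ and $p'$ had the same color, then $a=x\bmod D_B$ would define a scenario, and it would violate (2). □

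## 1.4 Conclusions

A large linked set yields both a large connection set and a hard feasibility problem. The next two chapters find such sets in typical matrices.

# Chapter 2. Two-Stage Programs with Random Matrices

A random matrix has exponentially many maximal minors. We show that their divisibility by a suitable number $M$ behaves like a family of pairwise independent events of probability $1/M$.

Let $\mu$ be the uniform distribution on $\{-\Delta,\dots,\Delta\}^l$. Modulo an odd prime, each entry takes any given value with probability at most $1/2$. Conditioning on suitable coordinates gives Odlyzko's bound: a subspace of $\mathbb F_p^l$ of codimension $r$ has measure at most $2^{-r}$.

For $\theta\in(\mathbb R/\mathbb Z)^l$, let $\|\theta\|$ be the Euclidean distance to $\mathbb Z^l$. Pairing consecutive values of an entry gives
$$|\hat\mu(\theta)|\le\prod_i\big(\tfrac13+\tfrac23|\cos\pi\theta_i|\big)\le e^{-2\|\theta\|^2}.$$
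Every full-rank lattice $H\subseteq\mathbb Z^l$ is the annihilator $\Theta^\perp$ of a subgroup $\Theta$ of order $[\mathbb Z^l:H]$, and
$$\mu(H)=|\Theta|^{-1}\sum_{\theta\in\Theta}\hat\mu(\theta).\tag{3}$$

## 2.1 Equidistribution modulo Two Primes

For a prime modulus, the next lemma is essentially due to Maples [17]; see Nguyen and Paquette [18, Theorem A.1]. Its core is the swapping argument of Kahn, Komlós and Szemerédi [13]. We need a product of two primes, and give a full proof.

**Lemma 2.1.1** *(Equidistribution)* *There are absolute constants $\delta\ge4\gamma>0$ such that the following holds for large $l$. Let $M\le e^{\gamma l}$ be a prime or a product of two distinct primes, all greater than $1000$. Draw $X_1,\dots,X_{l-2}$ independently from $\mu$. Outside an event of probability $e^{-\delta l}$, if the $X_i$ are linearly independent modulo each prime factor of $M$, then every lattice $H\subseteq\mathbb Z^l$ containing them and $M\mathbb Z^l$ satisfies*
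$$\big|\mu(H)-1/[\mathbb Z^l:H]\big|\le e^{-\delta l}.$$

**Proof.** Put $\delta=10^{-6}$, and take $\gamma$ small enough for the estimates below. Call $\theta$ *short* if $0<\|\theta\|^2<\delta l$. By (3), it suffices to exclude a short $\theta$ with $M\theta=0$ that annihilates linearly independent $X_i$.

Take such a $\theta$ of least order. There are at most three possible orders, and we treat each separately. We may thus assume that $\Theta=\langle\theta\rangle$ has order $M$ and that no proper subgroup contains a short element. Put $H=\Theta^\perp$.

*Case 1: a subgroup of prime order $p$ is supported on at most $l/20$ coordinates.* Then some $\lfloor l/20\rfloor$ rows of $(X_1,\dots,X_{l-2})$ are dependent modulo $p$. By Odlyzko's bound, this has probability at most $\binom l{\lfloor l/20\rfloor}2^{l/20-l+2}\le2^{-l/2}$.

From now on we exclude Case 1. The mean of $\|\cdot\|^2$ over a subgroup of order $p$ is $(1-p^{-2})/12$ times the size of its support. So every nontrivial subgroup of $\Theta$ has an element with $\|\cdot\|^2>l/300$.

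*Case 2: $\mu(H)\le4/M$.* At least half of the coordinates of a short vector are within $\sqrt{2\delta}$ of zero. The number of short $\theta$ with $M\theta=0$ is therefore at most $2^lM^l(2\sqrt{2\delta}+1/M)^{l/2}\le(M/8)^l$. This case has probability at most $(M/8)^l(4/M)^{l-2}\le M^22^{-l}$.

*Case 3: $\mu(H)>4/M$.* Put $K=64$ and $\beta=1/(180K^2)$. Let $\mu'$ have independent entries that equal $1$ and $-1$ with probability $\beta/2$ each, and $0$ otherwise. Then
$$e^{-40\beta\|\theta\|^2}\le\hat\mu'(\theta)\le e^{-8\beta\|\theta\|^2}.$$
We first show that $\mu(H)\le\mu'(H)/32$.

Let $S(\tau)=\{\theta'\in\Theta:\|\theta'\|^2\le\tau\}$ and $\tau_0=l/(2700K^2)$. Suppose that $\tau\le\tau_0$ and $S(\tau)\ne\{0\}$. Sums of $3K$ elements of $S(\tau)$ lie in $S(9K^2\tau)$, so they do not exhaust the subgroup generated by $S(\tau)$. There are thus elements of word length $0,3,\dots,3(K-1)$ with respect to $S(\tau)$. The corresponding translates of $S(\tau)$ are disjoint subsets of $S(9K^2\tau)$. Hence
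$$|S(\tau)|\le1+|S(9K^2\tau)|/K\qquad\text{for all }\tau\le\tau_0.$$
Integrating against $2e^{-2\tau}d\tau$ yields
$$M\mu(H)\le\sum_{\theta'\in\Theta}e^{-2\|\theta'\|^2}\le1+M\mu'(H)/K+Me^{-2\tau_0}.$$
The last term is at most $1$. Since $M\mu(H)>4$, the claim follows.

Write $M=pM_0$ with $p$ prime, and let $r=\lfloor l/2\rfloor$. Draw $Y_1,\dots,Y_r$ from $\mu'$. Let $u(H)$ be the probability that $X_1,\dots,X_{l-2}$ lie in $H$ and are independent modulo $p$. Let $u'(H)$ be the same probability for $Y_1,\dots,Y_r,X_1,\dots,X_{l-2-r}$.

We have $\mu'(H)\ge1/M$, while a subspace of $\mathbb F_p^l$ of dimension less than $r$ has $\mu'$-measure at most $(1-\beta)^{l/2}\le1/(2M)$. So the $Y_i$ lie in $H$ and are independent modulo $p$ with probability at least $(\mu'(H)/2)^r$. If the $X_i$ are independent too, some $l-2-r$ of them extend the $Y_i$ to an independent family. Therefore
$$u(H)\,(\mu'(H)/2)^r\le2^l\mu(H)^ru'(H),$$
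which gives $u(H)\le4\cdot2^{-l}u'(H)$.

Finally, write $\Theta=\Theta_p+\Theta_0$, with subgroups of orders $p$ and $M_0$. As $\Theta_0$ has no short element, both measures of $\Theta_0^\perp$ are at most $(1+1/l)/M_0$. An independent family of $l-2$ vectors is annihilated by exactly $p+1$ groups $\Theta_p$. For fixed $\Theta_0$, the numbers $u'(H)$ thus sum to at most $3(p+1)M_0^{2-l}$. There are at most $M_0^l$ groups $\Theta_0$, so Case 3 has probability at most $24M^22^{-l}$.

The sum of all these probabilities is less than $e^{-\delta l}$. □

**Corollary 2.1.2** *Let $1000<p\le e^{\gamma l}$ be prime and $r\in\{1,2\}$. An $l\times l$ matrix with independent columns drawn from $\mu$ has rank at most $l-r$ modulo $p$ with probability $O(l^rp^{-r^2})$. It is singular over $\mathbb Q$ with probability $O(le^{-\gamma l})$.*

**Proof.** Fix the positions of the first $r$ columns that depend on their predecessors. These columns lie in the span of the other columns preceding the last of them. Those other columns are independent, and there are at most $l-r$ of them. Fresh random vectors complete them to an independent family of size $l-r$ with probability at least $\prod_{j\ge2}(1-2^{-j})>1/2$.

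By Lemma 2.1.1, each choice of positions therefore has probability at most $2(p^{-r}+e^{-\delta l})^r+2e^{-\delta l}=O(p^{-r^2})$. For the last assertion, take $p\ge e^{\gamma l}/2$. □

## 2.2 Minors with Prescribed Divisors

Let $n\le2l$. Fix a positive rational $\alpha\le\min\{\gamma/4,\varepsilon^2/16\}$ and put $Q=2^{\alpha l}$. Let $P$ consist of the first $\lfloor Q^{1/4}\rfloor$ primes above $Q$. For large $l$ they are all less than $2Q$. Let $M$ be a member of $P$ or a product of two distinct members.

**Definition 2.2.1** *(Good Set)* A set $B$ of $l$ column indices is $M$-good if

1. modulo each prime factor of $M$, the matrix $W_B$ is singular, but any $l-1$ of its columns are independent,
2. $\det W_B\ne0$, and $\bar q_j\ne0$ for all $j\notin B$, and
3. modulo each prime in $P$, both $(W_B|t)$ and $(W_B|w)$ have rank $l$, where $w$ is the first column outside $B$.

In that case $M\mid D_B$, and the order of $\mathbb Z^l/(W_B\mathbb Z^l+\mathbb Zw)$ has no prime factor in $P$.

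**Lemma 2.2.2** *A fixed family $\mathcal F$ of at least $Q^3$ sets of size $l$ contains an $M$-good set with probability $1-O(|P|/Q)$.*

**Proof.** The errors $e^{-\delta l}\le Q^{-16}$ of Lemma 2.1.1 are negligible throughout. Let $E_B$ be the event in condition 1.

By Corollary 2.1.2, the first $l-1$ columns of $B$ are independent modulo the prime factors of $M$ with probability $1-O(l/Q)$. Together with $M\mathbb Z^l$ they then generate a lattice of index $M$. If the last column lies in this lattice, $E_B$ holds unless one of its coefficients vanishes modulo a prime factor. This exception places the column in one of at most $2l$ lattices of index at least $QM$, each containing $l-2$ of the columns and $M\mathbb Z^l$. Lemma 2.1.1 gives
$$\Pr[E_B]=(1+O(l/Q))/M.$$
For $B'\ne B$, expose a column of $B'\setminus B$ last. The same lemma gives
$$\Pr[E_B\cap E_{B'}]\le(1+O(l/Q))/M^2.$$
By Chebyshev's inequality, at least $|\mathcal F|/(2M)$ of the events $E_B$ occur, except with probability $O(l/Q+M/|\mathcal F|)=O(l/Q)$.

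Condition 2 asks that at most $n$ random matrices of order $l$ or $l+1$ be nonsingular. It fails with probability $O(l^2Q^{-4})=O(1/(MQ))$.

For condition 3, fix a prime in $P$. The matrix $W_B$ has corank at least $2$ with probability $O(l^2Q^{-4})$. If the corank is $1$, its column space has measure at most $2/Q$, outside an event of probability $l^2e^{-\delta l}$. The vectors $t$ and $w$ are independent of $W_B$.

Altogether, the probability that $E_B$ holds but $B$ is not good is $O(|P|/(MQ))$. By Markov's inequality, fewer than $|\mathcal F|/(2M)$ members of $\mathcal F$ are of this kind, except with probability $O(|P|/Q)$. □

## 2.3 The Main Result

A given basis is $q$-optimal only with exponentially small probability. To avoid conditioning on this event, we use the reverse Sauer inequality (see [2]).

**Lemma 2.3.1** *(Reverse Sauer Inequality)* *For $\mathcal U\subseteq\{\pm1\}^n$, there are at most $|\mathcal U|$ sets $S$ such that $\mathcal U$ contains a subcube whose set of free coordinates is $S$.*

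**Proof.** Let $\mathcal U_+$ and $\mathcal U_-$ be the slices of $\mathcal U$ along the last coordinate. By induction, at most $|\mathcal U_+\cup\mathcal U_-|$ such sets omit $n$, and at most $|\mathcal U_+\cap\mathcal U_-|$ contain it. □

**Proof of Theorem 0.0.4.** Put $c=\alpha/5$.

(1) Adding columns preserves linked sets, so we may assume $n\le2l$. Apply Lemma 2.2.2 to the family of all $l$-sets and to all products $M=pp'$. It follows that $P$ is linked with probability $1-O(|P|^3/Q)=1-O(Q^{-1/4})$. Now use Corollary 1.3.2.

(2) Fix $p\in P$. For $\sigma\in\{\pm1\}^n$, multiply each pair $(w_j,q_j)$ by $\sigma_j$. This preserves the distribution of the data and the family of $p$-good sets, and it multiplies $\bar q_j$ by $\sigma_j$. So the sign vectors that make a good set $B$ optimal form a subcube with free coordinates $B$. Let $\mathcal U$ be the union of these subcubes. The probability that some $p$-good set is $q$-optimal equals $2^{-n}\,\mathbb E|\mathcal U|$.

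By Lemma 2.3.1, $|\mathcal U|$ is at least the number of sets $S$ contained in a good set. Since $n\le(2-\varepsilon)l$, Hoeffding's inequality shows that all but a fraction $e^{-\varepsilon^2l/16}\le1/Q$ of the sets $S$ have size at most $(1-\varepsilon/4)l$. Each of these has at least $2^{\varepsilon l/4}\ge Q^3$ supersets of size $l$.

Lemma 2.2.2 now gives $2^{-n}\mathbb E|\mathcal U|\ge1-O(|P|/Q)$. Hence every $p\in P$ divides $\lambda_q$ with probability $1-O(Q^{-1/2})$, and Theorem 0.0.3 applies.

(3) Suppose that such an algorithm exists. Given a graph with $s$ vertices, take $l=O(\log s)$ with $|P|\ge s$. Enumerate all $2^{l^{O(1)}}$ pairs $(t,W)$, and search exhaustively for witnesses that $P$ is linked. Apply Lemma 1.3.3 whenever they exist, and run the algorithm on all resulting instances in parallel.

By the proof of (1), the algorithm is fast for at least one of these pairs. This decides 3-colorability in time $2^{o(s)}$, contrary to ETH. □

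## 2.4 Conclusions

Doubly exponential connection sets are the rule even for entries in $\{-1,0,1\}$ and a single first-stage variable. We next keep the matrices fixed and let the number of stages grow.

# Chapter 3. Multi-Stage Programs with Generic Matrices

When the supports of its variables are restricted, a subtree imposes linear conditions on its parent. We show that the number of such conditions modulo a prime $p$ is roughly squared every four stages. After $O(\log\log p)$ stages, this forces $p$ into a denominator.

## 3.1 Generic Matrices

Let $t_j$ and $w_j$ be the columns of $T$ and $W$, put $t=t_1$, and write $[l]=\{1,\dots,l\}$. Define
$$G=T_{[l]}W_{[l]}^{-1},\qquad e_j=t_j-Gw_j\quad(j>l).$$
A solution of $Wx=b$ is determined by its coordinates $x_j$ with $j>l$, and it satisfies
$$Tx=Gb+\sum_{j>l}x_je_j.\tag{4}$$
Write $e,e',e''$ for $e_{l+1},e_{l+2},e_{l+3}$. Linear forms are rational row vectors. Put
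$$E=\operatorname{span}(e_{l+4},\dots,e_{2l+1}),\qquad V=\operatorname{span}(w_1,w_2),\qquad L=\{fG: f|_E=0\}.$$
We impose four conditions, each followed by the notation it permits.

**(G1)** The matrices $W_{[l]}$ and $G$ are invertible, and $\mathbb Q^l=V\oplus E$. The five spaces $\operatorname{span}(w_3,\dots,w_l,w_j)$ with $l<j\le l+5$ are hyperplanes that meet $V$ in five distinct lines.

Let $J$ be the projection onto $V$ along $E$. The map $f\mapsto fJG$ identifies the dual of $V$ with the two-dimensional space $L$.

**(G2)** We have $L\cap LG=0$, and neither $L$ nor $LG$ annihilates $e$.

Choose bases $\phi_1,\phi_1'$ of $L$ and $\phi_2,\phi_2'$ of $LG$ with $\phi_ie=1$ and $\phi_i'e=0$. The forms
$$F_{a,b}=(\phi_2+b\phi_2'-\phi_1-a\phi_1')\,G$$
are the finite points of a projective plane $\Pi$, with affine coordinates $(a,b)$.

**(G3)** The equation $Fe'=0$ defines a line $\ell$ in $\Pi$ other than the line at infinity. For no $F\in\ell$ does $FG$ vanish on $V$.

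Thus $\Omega(F)=FGJG$ is a projective isomorphism from $\ell$ to $\mathbb P(L)$.

**(G4)** Exactly one $f^*\in\mathbb P(L)$ annihilates $e''$. The point $O=\Omega^{-1}(f^*)$ is finite, $f^*Ge\ne0$, and $f^*G^2t\ne0$.

**Lemma 3.1.1** *For $l\ge4$ and $n>2l$, conditions (G1)–(G4) hold outside the zero set of a nonzero polynomial $\Psi$.*

**Proof.** Each condition is Zariski open where the preceding ones hold, so it suffices to satisfy them once. We may choose $W$, $G$ and the $e_j$ freely, since they determine $T$.

As $l\ge4$, there are $E$ and an invertible $G$ with $L\cap LG=0$. Choose $e$ as in (G2), and then $e'$ so that $\ell$ is a line other than the line at infinity. Choose $w_1,w_2$ so that $V$ is complementary both to $E$ and to the common kernel of $\ell G$, and so that $L$ does not annihilate $G^2t=G^3w_1$. General remaining columns of $W$ give (G1).

Finally, $f^*$ runs through all of $\mathbb P(L)$ as $e''$ varies, and (G4) excludes at most three points. □

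Fix an integer pair with $\Psi(T,W)\ne0$. A rational number is *$p$-integral* if its denominator is prime to $p$. Choose $p_0\ge9$ such that, for all primes $p>p_0$, the fixed data above are $p$-integral and all the invertibility and nonvanishing statements remain true modulo $p$. Rational projective points are reduced modulo $p$ through primitive integer coordinates.

## 3.2 Available Forms

A *plan* of depth $d$ is a complete binary tree with $d$ levels, with a set of allowed columns at each node. It *absorbs* $b\in\mathbb Q^l$ if the system
$$Wx_{\rm top}=b,\qquad Tx_v+Wx_{v'}=0\quad\text{for each child }v'\text{ of each node }v$$
has a rational solution using only allowed columns. We require the allowed columns of this system to be linearly independent, so solutions are unique.

The plan that allows $[l]$ everywhere absorbs every $b$ and preserves $p$-integrality. We use it to fill in unspecified subtrees and to increase the depth.

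**Definition 3.2.1** *(Available Form)* Fix a prime $p>p_0$. A nonzero form $f$, taken up to scalars, is available at depth $d$ if some plan of depth $d$ absorbs exactly $\ker f$, and its solution is $p$-integral whenever $b$ is.

**Lemma 3.2.2** *(Three Rules)* *If $f$ and $f'$ are available at depth $d$, then the following forms are available at depth $d+1$:*

1. *$fG$;*
2. *$fJG$, provided that $f|_V\ne0$;*
3. *$\big((fe_j)f'-(f'e_j)f\big)G$ for $j>l$, provided that $f$ and $f'$ are not proportional, $fe_j\ne0$, and $f/(fe_j)$ is $p$-integral.*

**Proof.** Add a new top node, attach the plan of $f$ as one child, and use (4).

For rule 1, allow $[l]$ at the top.

For rule 2, allow also the columns $l+4,\dots,2l+1$. As second child, attach a plan whose top allows only $\{1,2\}$, and which therefore absorbs exactly $V$. This child determines the additional coordinates and forces $Tx=JGb$.

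For rule 3, allow $[l]\cup\{j\}$ and attach the plan of $f'$ as second child. The first child forces $x_j=-fGb/(fe_j)$, and the second then imposes the stated form.

In each case the solution is unique, and it is $p$-integral if $b$ is. □

Let $A_i$ be the set of points of $\mathbb P(L)$ available at depth $4i+2$. The five hyperplanes in (G1) give forms available at depth $1$. By rule 2, $A_0$ has at least five residues modulo $p$.

Call $F_{a,b}$ a *grid point* of $A_i$ if $a$ and $b$ are $p$-integral, $\phi_1+a\phi_1'\in A_i$, and $\phi_2+b\phi_2'\in A_iG$. By rules 1 and 3, grid points are available at depth $4i+4$.

Let $F\ne F'$ be grid points whose reductions do not lie on $\ell$. Rule 3 with $e'$, followed by rule 2, shows that
$$\Omega\big(\overline{FF'}\cap\ell\big)\in A_{i+1},\tag{5}$$
where $\overline{FF'}$ is the line through the two points. If we regard $\ell$ as the line at infinity, (5) says that $A_{i+1}$ contains the directions determined by the grid.

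## 3.3 Growth modulo a Prime

**Theorem 3.3.1** *(Szőnyi [19])* *Let $p$ be prime, and let $U\subseteq\mathbb F_p^2$ be a set of at most $p$ points, not all on a line. Then the lines joining two points of $U$ have at least $(|U|+3)/2$ different directions.*

A set of more than $p$ points determines all $p+1$ directions, by the pigeonhole principle.

**Lemma 3.3.2** *If $p_0<p\le(3/2)^{2^i}$, then $A_{i+1}$ contains a point $f\ne f^*$ with $f\equiv f^*\pmod p$.*

**Proof.** Let $s_j\ge5$ be the number of residues of $A_j$. One representative of each residue gives a grid of $(s_j-1)^2$ points that are distinct modulo $p$. A line modulo $p$ contains at most $s_j-1$ of them. Removing those on $\ell$ leaves at least $(s_j-1)(s_j-2)$ points, which are not collinear. By (5) and Theorem 3.3.1,
$$s_{j+1}\ge\min\Big\{p+1,\ \frac{(s_j-1)(s_j-2)+3}{2}\Big\}.$$
The second entry is at least $2+(s_j-2)^2/2$. Induction gives $s_j\ge\min\{p+1,\,2+2(3/2)^{2^j}\}$, and hence $s_i=p+1$.

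It remains to reach the residue of $f^*$ without reaching $f^*$ itself. Choose a $(p-1)\times(p-1)$ grid of $A_i$ whose points are distinct modulo $p$ and which avoids both coordinates of $O$. In the real plane, $4p-8$ of its points lie on the boundary of its bounding rectangle. At least $3p-7$ of these do not lie on $\ell$ modulo $p$.

A real line through $O$ contains no side of the rectangle, so it contains at most two of these points. Joining them to $O$ therefore gives at least $(3p-7)/2>p+1$ distinct rational lines. Two of them, say $\overline{OF}$ and $\overline{OF'}$, coincide modulo $p$.

Then $\overline{FF'}$ misses $O$. Its reduction passes through the reduction of $O$ and differs from the reduction of $\ell$. Thus (5) gives the required point. □

**Corollary 3.3.3** *(Forcing a Denominator)* *For $p_0<p\le(3/2)^{2^i}$, there are a plan $\mathcal S_p$ of depth $4i+7$ that absorbs every $b$, and a $p$-integral form $f_p\equiv f^*\pmod p$, with the following properties for $p$-integral $b$.*

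1. *If $f^*Gb\not\equiv0\pmod p$, the solution is not $p$-integral.*
2. *If $f_pGb=0$, the solution is $p$-integral.*

**Proof.** Take $f_p$ from Lemma 3.3.2. Attach its plan below a node that allows $[l]\cup\{l+3\}$. By (4), the solution has $x_{l+3}=-f_pGb/(f_pe'')$. The denominator is nonzero, because $f_p\ne f^*$, and it is divisible by $p$. Both assertions follow. □

## 3.4 The Main Result

**Proof of Theorem 0.0.5.** View the $k$-stage program as a two-stage program. Its recourse matrix $\widetilde W$ belongs to a binary tree with $k-1$ levels and has full row rank. The first variable of the root has the column $\tilde t=(t,0,\dots,0)$. We construct a large linked set in $(\tilde t,\widetilde W)$.

Put $i=\lfloor(k-9)/4\rfloor$, and consider the primes $p$ with $p_0<p\le(3/2)^{2^i}$. For each of them, choose a nonzero maximal minor $\Delta_p$ of the allowed columns of $\mathcal S_p$. By Cramer's rule, $\mathcal S_p$ preserves $r$-integrality for every prime $r\nmid\Delta_p$. The plan has $O(16^i)$ columns of bounded norm, so $\Delta_p$ has $O(16^i)$ prime factors, by Hadamard's inequality.

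Join distinct primes $p$ and $r$ if $r\mid\Delta_p$ or $p\mid\Delta_r$. This graph has average degree $O(16^i)$. For large $k$, repeatedly choosing a vertex of least degree gives an independent set $P$ with
$$|P|\ge1.4^{2^i}\ge2^{2^{k/5}}.$$

Let $p,p'\in P$ be distinct. Form a plan whose top allows $[l]$ and whose children are $\mathcal S_p$ and $\mathcal S_{p'}$. Increase its depth from $4i+8$ to $k-1$, and extend its columns to a basis $B$ of $\widetilde W$. For $b=t$, both children must absorb $-Gt$. Since $f^*G^2t$ is nonzero modulo both primes, Corollary 3.3.3(1) gives $pp'\mid D_B$.

Let $w$ be column $l+1$ of the top node. If its variable has value $z$, the children must absorb $-(Gt+ze)$. We claim that for each $r\in P$ some $z$ makes the whole solution $r$-integral.

- For $r\notin\{p,p'\}$, take $z=0$. Both children preserve $r$-integrality.
- For $r=p$, take $z=-f_pG^2t/(f_pGe)$, which is $p$-integral by (G4). Corollary 3.3.3(2) applies to $\mathcal S_p$, and $\mathcal S_{p'}$ preserves $p$-integrality.
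- The case $r=p'$ is symmetric.

Hence the order of $\tilde t$ modulo the lattice generated by $B$ and $w$ has no prime factor in $P$. So $P$ is linked, and Corollary 1.3.2 proves part (1).

For part (2), note that the construction needs only one representative of each residue of each $A_j$. It can therefore be carried out in time $2^{2^{O(k)}}$. The minors of $\widetilde W$ obey the same bound.

Given a graph with $s$ vertices, take $k=O(\log\log s)$ with $|P|\ge s$. Apply Lemma 1.3.3, and bound the other root variables by zero. The instance is built in time $2^{(\log s)^{O(1)}}$. An algorithm with running time $2^{2^{2^{o(k)}}}|I|^{O(1)}$ would thus decide 3-colorability in time $2^{o(s)}$. □

## 3.5 Conclusions

One generic pair of small blocks, repeated along a tree, already produces three exponentials. The forced first-stage steps are distinct integer multiples of one unit vector, all of the same sign. So the bound in Theorem 0.0.5(1) also holds, unconditionally, for the largest entry of a Graver basis element.

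# Chapter 4. Some Open Problems

**Problem 4.0.1** For random matrices with $n/l$ fixed and greater than $1$, is $\log\log\lambda=(1+o(1))\log\binom nl$ with high probability? Our bounds determine this quantity only up to a constant factor.

**Problem 4.0.2** Does Theorem 0.0.5 hold for $l=3$, and for $l<n\le2l$? Condition (G2) is impossible when $l=3$.

**Problem 4.0.3** How many connection vectors are needed if the right-hand sides are random as well, and improvement is required only with high probability?

# Conclusions

For one first-stage variable, the connection set of $\mathcal H_\infty$ has size between $\lambda^{1-o(1)}$ and $2(n-l+1)\lambda+1$, and for a suitable objective the lower bound holds for every test set. In the ranges of dimensions treated here, the period $\lambda$ is doubly exponential for almost all two-stage matrices with bounded entries. It is at least triply exponential in the number of stages for all generic stationary matrices.

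For these matrices, a substantially smaller connection set is possible only if the objectives or the right-hand sides are restricted. Under ETH, the same numbers of exponentials are needed by every algorithm for bounded feasibility.
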